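\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Pm}{P_{\mathrm{MAP}}}

\begin{document}
\title{Error Floors and Full Diversity\\ in Deep MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep learning (DL) detectors for multiple-input multiple-output (MIMO) systems can approximate the maximum a posteriori (MAP) detector at a fixed signal-to-noise ratio (SNR) if the network is allowed to grow. A deployed network, however, has a fixed size and is judged by its whole error curve. We study when such a network can follow the MAP curve over Rayleigh fading with $d_t$ transmit antennas, $d_r$ receive antennas and $q^2$-QAM. We prove that a data-driven detector with rectified linear units (ReLU), $l$ hidden layers and width $w$ has an error floor whenever $(w+1)^{l+1}<q^{d_t}$, for all weights and all $d_r$. For $d_r\geq2d_t$, we determine the exponent of the lowest floor up to a polylogarithmic factor. We then show that depth removes the floor at polynomial cost. One ReLU network of size polynomial in $d_t$, $d_r$, $q$ and $\log(1/\varepsilon)$ has an error probability within a factor $1+\varepsilon$ of the MAP detector at every SNR above an explicit threshold. No ReLU network attains the factor one. For model-driven detectors, we prove that DetNet of polynomial width needs $\Omega(\sqrt{d_t/\log d_t})$ iterations to avoid a floor. We also give a detector that attains the factor one asymptotically with a polynomial number of operations, independent of the channel and the SNR.
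\end{abstract}

\section{Introduction}
Multiple antennas make a wireless link reliable by providing diversity. With $d_r$ receive antennas, the error probability of the maximum a posteriori (MAP) detector of a multiple-input multiple-output (MIMO) system decays as the $d_r$-th power of the signal-to-noise ratio (SNR). Because the MAP detector searches an exponentially large set, much work has gone into cheaper detectors that keep this slope and lose little SNR.

Deep learning (DL) offers two families of candidates. Data-driven detectors feed the channel and the received signal to a generic network, usually built from rectified linear units (ReLU). Model-driven detectors, such as DetNet~\cite{samuel} and OAMP-Net~\cite{he}, unfold an iterative algorithm. Both perform the same operations on every input, so one fixed architecture has to serve all channels and all SNRs.

Hu \emph{et al.}~\cite{hu} began the theoretical comparison of the two families. They showed that ReLU networks of logarithmic depth approach the MAP detector as the network and the training set grow. They concluded that data-driven detection is optimal but too expensive for large systems, whereas model-driven detection is affordable but generally suboptimal. Ye and Liang~\cite{ye} proved a universality theorem for an equivariant architecture and left guarantees at limited model size open. Yi \emph{et al.}~\cite{yi} studied generalization. For a fixed lattice, Corlay \emph{et al.}~\cite{corlay} showed that exact decoding can require shallow networks of exponential size, and that depth helps for structured lattices.

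These results do not tell whether a neural detector keeps the diversity of the channel. They give additive error bounds or concern exact decoding, while the MAP error probability tends to zero. What is needed is a bound on the \emph{ratio} of the two error probabilities that holds uniformly at high SNR. This paper gives such bounds in both directions.
\begin{itemize}
\item We prove that a ReLU detector has an error floor unless its depth times the logarithm of its width is at least linear in the number $d_t$ of transmit antennas. At the depth used in~\cite{hu}, every network of polynomial size for a large system is therefore worse than zero-forcing (ZF) at high SNR. The bound on the floor is explicit, and its exponent is nearly tight for $d_r\geq2d_t$.
\item We construct one ReLU network of polynomial size that has full diversity and is within a factor $1+\varepsilon$ of the MAP error probability at all high SNRs. This holds for all antenna numbers and all square QAM constellations. We also prove that $\varepsilon$ cannot be zero.
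\item We extend the floor to unfolded networks that multiply by the channel matrix. We then give a model-driven detector of fixed polynomial complexity with a vanishing gap to the MAP detector. The best fixed complexity that we know for this guarantee in square systems is exponential in $\sqrt{d_t}$~\cite{fsd}.
\end{itemize}

Section~\ref{sec:trad} gives the model and reviews the classical detectors. Sections~\ref{sec:data} and~\ref{sec:model} treat data-driven and model-driven detectors, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\textit{Notations}: Vectors and matrices are boldface, and a bar marks a complex quantity. The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $\lfloor\cdot\rfloor$ acts entrywise. The vector $\vv e_i$ is the $i$-th unit vector, $\vv e_0=\vv 0$, and $\vv 1$ is the all-one vector. The sign function takes values in $\{-1,0,1\}$. All polynomial bounds have absolute degrees and coefficients.

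\section{Traditional MIMO Detection}\label{sec:trad}
\subsection{System Model}
We use the time-varying channel of~\cite{hu},
\begin{align}
\bar{\vv x}=\bar{\vv H}\bar{\vv s}+\bar{\vv n}.
\end{align}
The matrix $\bar{\vv H}\in\mathbb C^{d_r\times d_t}$ is known at the receiver and has independent $\mathcal{CN}(0,1)$ entries. The noise has independent $\mathcal{CN}(0,\sigma^2)$ entries. The real and imaginary parts of the symbols are independent and uniform on $\mathbb S=\{\pm1,\pm3,\ldots,\pm(q-1)\}$, where $q$ is even. The channel, the symbols and the noise are independent, and $\mathrm{SNR}=2d_t(q^2-1)/(3\sigma^2)$. Stacking real and imaginary parts gives
\begin{align}
\vv x=\vv H\vv s+\vv n,\qquad \vv x\in\mathbb R^M,\quad\vv s\in\mathbb S^N,\quad M=2d_r,\quad N=2d_t.
\end{align}

A detector with output $\hat{\vv s}$ has error probability $P_e=\mathbf P(\hat{\vv s}\neq\vv s)$. As $\sigma\to0$, it has an \emph{error floor} if $\liminf P_e>0$, \emph{full diversity} if $P_e=\sigma^{M-o(1)}$, and a \emph{vanishing gap} if $P_e/\Pm\to1$.

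\subsection{Traditional Detectors}
\subsubsection{MAP Detector}
The MAP detector minimizes $\|\vv x-\vv H\vv s'\|$ over $\vv s'\in\mathbb S^N$. By Craig's formula, two vectors at distance $\Delta\geq2$ have pairwise error probability
$\frac1\pi\int_0^{\pi/2}(1+\Delta^2/(4\sigma^2\sin^2\phi))^{-d_r}d\phi$. Hence
\begin{align}\label{map}
\tfrac14\,3^{-d_r}\min\{\sigma,1\}^{M}\leq\Pm\leq q^N\sigma^M.
\end{align}
The upper bound is the union bound. For the lower bound, split $\mathbb S^N$ into pairs at distance $2$, reveal the pair that contains $\vv s$, and keep only $\phi\geq\pi/4$.

\subsubsection{ZF Detector}
For $d_r\geq d_t$, the ZF detector rounds $(\vv H^T\vv H)^{-1}\vv H^T\vv x$ to $\mathbb S^N$. It has no floor, but its diversity order is only $d_r-d_t+1$.

\subsubsection{Detectors with Full Diversity}
In square systems, the fixed-complexity sphere decoder has a vanishing gap with $q^{\Theta(\sqrt{d_t})}$ candidates~\cite{fsd}. Detection aided by Lenstra--Lenstra--Lov\'asz (LLL) reduction has full diversity~\cite{tmk}, but its number of iterations is unbounded over the channels~\cite{jsm}. A timeout that grows as $\log\mathrm{SNR}$ preserves the diversity~\cite{je}, and timeouts also allow a vanishing gap to lattice decoding~\cite{sej}. Semidefinite relaxation has full diversity for binary symbols on real channels~\cite{jo}. In a different limit, $d_t\to\infty$, a polynomial-time detector reaches the exact-recovery threshold of the square binary model~\cite{pap}. None of these results gives a circuit of fixed polynomial size that follows the MAP curve.

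\section{Data-driven DL Detector}\label{sec:data}
\subsection{Basic Setting}
The input $\vv a\in\mathbb R^{d_0}$, with $d_0=2d_r(d_t+1)$, lists the real and imaginary parts of $\bar{\vv H}$ and $\bar{\vv x}$. A \emph{ReLU detector} applies $l$ fully connected ReLU layers with $d_1,\ldots,d_l$ neurons and then an affine layer with $d_{l+1}$ outputs. Weights and biases are arbitrary real numbers. The outputs are divided into groups. In each group the largest output wins, and ties go to the smallest index. A fixed table maps the winners to $\hat{\vv s}\in\mathbb S^N$.

A single group of $q^N$ outputs is the one-hot format of~\cite{hu}. The format with $N$ groups of $q$ outputs is the symbolwise one of~\cite{samuel}. A softmax does not change the winners. The \emph{size} of the detector is $\sum_{i=1}^{l+1}d_i$ and its \emph{width} is $w=\max_{1\leq i\leq l+1}d_i$. We put
\begin{align}\label{K}
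K=d_{l+1}\prod_{i=1}^l(d_i+1)\leq(w+1)^{l+1}.
\end{align}

The \emph{state} of a neuron records whether its pre-activation is positive. A \emph{cell} is the set of inputs with prescribed states and winners, so $\hat{\vv s}$ is constant on each cell. The following standard count is in the spirit of~\cite{telgarsky}.

\begin{lemma}\label{lem:cell}
Cells are convex, and a line meets at most $K$ of them. If $\ell:\mathbb R\to\mathbb R^{d_0}$ is affine, $\delta>0$, and $t$ is uniform on $[0,1]$, then $\ell(t)$ and $\ell(t+\delta)$ lie in different cells with probability at most $K\delta$.
\end{lemma}

\subsection{Performance Analysis of Shallow Networks}
Appendix~\ref{app:floor} proves Lemma~\ref{lem:cell} and the following lower bound.

\begin{theorem}\label{thm:floor}
Suppose that $K<q^{d_t}$, and let $k=\lfloor\log_qK\rfloor+1$. For all weights and all $\sigma\geq0$,
\begin{align}\label{floor}
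P_e\geq(2d_rqK)^{-14d_rk}.
\end{align}
In particular, a ReLU detector without an error floor satisfies $(l+1)\log(w+1)\geq d_t\log q$.
\end{theorem}

\begin{remark}
The obstruction comes from channels of rank one. They place $q^{d_t}$ noiseless received vectors on one line, which the network cannot separate. Such channels have probability zero, so ZF may ignore them. A ReLU network cannot ignore them, because its cells are convex and a small patch of rank-one matrices has a convex hull of positive volume.
\end{remark}

\begin{remark}
The bound does not depend on the weights, so it survives unlimited training data and retraining at every SNR. At the depth $\lceil\log(d_0+1)\rceil$ of~\cite[Theorem~1]{hu}, removing the floor requires $w+1\geq q^{\Omega(d_t/\log d_0)}$ in every output format. The threshold on $K$ has the right order in the exponent when $\log d_r=O(d_t)$. Indeed, the network with one hidden layer that outputs $-\|\vv x-\vv H\vv s'\|_1$ for all $\vv s'$ has no floor and has $K=q^N(2Mq^N+1)$.
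\end{remark}

For $K\geq d_rq$, the bound in~\eqref{floor} is $2^{-O(d_r\log^2K/\log q)}$. The next theorem, proved in Appendix~\ref{app:tight}, shows that $d_r\log^2K$ is the true exponent up to a polylogarithmic factor.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,C>0$ with the following property. If $d_r\geq2d_t$ and $C\log^3(d_rq)\leq\log K_0<d_t\log q$, then some ReLU detector with $K\leq K_0$ satisfies
\begin{align}
\limsup_{\sigma\to0}P_e\leq2^{-c\,d_r\log^2K_0/\log^3(d_rq)}.
\end{align}
\end{theorem}

\subsection{Performance Analysis of Deep Networks}
Theorem~\ref{thm:floor} leaves room for networks of polynomial size only at nearly linear depth or more. Even then it is not evident that the floor can be removed. A ReLU network cannot multiply or divide exactly, and quantizing its input to any fixed precision creates a floor.

We instead replace the input by an integer vector that satisfies the same linear inequalities with small integer coefficients. Two vectors $\vv z,\vv z'\in\mathbb R^d$ are \emph{$B$-equivalent} if
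\begin{align}
\mathrm{sign}(\vv v^T\vv z)=\mathrm{sign}(\vv v^T\vv z')\quad\text{for all }\vv v\in\mathbb Z^d\text{ with }\|\vv v\|_1\leq B.
\end{align}
A vector is \emph{generic} if its entries are linearly independent over $\mathbb Q$. We need two lemmas, proved in Appendices~\ref{app:round} and~\ref{app:list}.

\begin{lemma}\label{lem:round}
Let $B\geq2$ be a power of two. There is a map $\vv z\mapsto\hat{\vv z}$ from $\mathbb R^d$ to $\mathbb Z^d$ with the following properties.
\begin{enumerate}
\item The vector $\hat{\vv z}$ is $B$-equivalent to $\vv z$ and has $\mathrm{poly}(d,\log B)$ bits. It can be computed with $\mathrm{poly}(d,\log B)$ real arithmetic operations and comparisons.
\item For every Boolean circuit $\Phi$ acting on these bits, there is a ReLU network of size $\mathrm{poly}(d,\log B,|\Phi|)$ whose $j$-th output, at every generic $\vv z$, is positive if $\Phi_j(\hat{\vv z})=1$ and zero otherwise.
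\end{enumerate}
\end{lemma}

The first part is the rounding of Frank and Tardos~\cite{ft}. The second part is of the same kind as a recent theorem in~\cite{vef}, which turns Boolean optimization circuits into small ReLU networks for the optimal value at all real objectives. We claim no novelty for that principle. We include a proof because our map is a discontinuous decision rule rather than an optimal value.

\begin{lemma}\label{lem:list}
Let $0<\gamma\leq1$, $R=2^{d_t+2}qN$ and $B\geq2NqR\lceil4M/\gamma\rceil$. Let $\hat{\vv z}$ be obtained from $\vv z=(\vv a,1)$ by Lemma~\ref{lem:round}. From $\hat{\vv z}$ alone, in time polynomial in $q$ and its bit length, one can compute a nonempty list $\mathcal L\subseteq\mathbb S^N$ such that, for every $\sigma>0$,
\begin{align}\label{miss}
\mathbf P(\vv s\notin\mathcal L)\leq P_{\mathcal L}:=(3R)^{4d_t}(5R\sigma)^{2M}.
\end{align}
Moreover, from $\hat{\vv z}$ and any nonempty list $\mathcal L'\subseteq\mathbb S^N$, one can select in polynomial time an $\hat{\vv s}\in\mathcal L'$ with
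\begin{align}\label{select}
\|\vv x-\vv H\hat{\vv s}\|\leq(1+\gamma)\min_{\vv s'\in\mathcal L'}\|\vv x-\vv H\vv s'\|.
\end{align}
\end{lemma}

The list comes from regularized lattice reduction, as in~\cite{tmk,je}, followed by a search over two real dimensions. This search doubles the exponent of $\sigma$, which makes $P_{\mathcal L}$ negligible compared with $\Pm$.

To cover moderate SNRs as well, we allow an arbitrary \emph{digital detector} $\Psi$ as a reference. This is a Boolean circuit that reads the integers $\lfloor2^ba_i\rfloor$, clipped to $[-4^b,4^b]$, and outputs a vector in $\mathbb S^N$. Its size $|\Psi|$ includes its input bits, and $P_\Psi$ is its error probability. Our main result and its corollary are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For all $d_r,d_t,q$, every $0<\varepsilon<1$ and every digital detector $\Psi$, there is one ReLU detector of size $\mathrm{poly}(d_r,d_t,q,\log(1/\varepsilon),|\Psi|)$ such that, simultaneously for all $\sigma>0$,
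\begin{align}\label{main}
P_e\leq\min\{\Pm+P_{\mathcal L},\,P_\Psi\}+\varepsilon\Pm.
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
There is one ReLU detector of size $\mathrm{poly}(d_r,d_t,q,\log(1/\varepsilon))$ with $P_e\leq(1+\varepsilon)\Pm$ whenever
\begin{align}\label{snr}
\log\mathrm{SNR}\geq C\Big(1+\frac{d_t}{d_r}\Big)(d_t+\log q)+\frac{1}{d_r}\log\frac1\varepsilon,
\end{align}
where $C$ is an absolute constant. In particular, this detector has full diversity.
\end{corollary}

\begin{remark}
The network is not told the SNR, and $d_r<d_t$ is allowed. Together with Theorem~\ref{thm:floor}, this gives an exponential separation in depth. For square QPSK systems, any fixed depth needs size $2^{\Omega(d_t)}$ merely to make $P_e$ tend to zero, whereas polynomial depth and size bring $P_e$ within one percent of $\Pm$ at all high SNRs.
\end{remark}

The loss $\varepsilon$ cannot be removed, as Appendix~\ref{app:gap} shows.

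\begin{theorem}\label{thm:gap}
There are $c,\sigma_0>0$, depending only on $d_r,d_t,q$, such that every ReLU detector satisfies $P_e\geq(1+cK^{-4})\Pm$ for $0<\sigma\leq\sigma_0$.
\end{theorem}

\begin{remark}
No ReLU detector has a vanishing gap. Since $\log K$ is at most the size, the least size that gives the factor $1+\varepsilon$ in a fixed system lies between $\Omega(\log(1/\varepsilon))$ and a polynomial in $\log(1/\varepsilon)$.
\end{remark}

\section{Model-driven DL Detector}\label{sec:model}
Unfolded detectors multiply their hidden variables by $\vv H$ and $\vv H^T$, so their cells need not be convex. We say that a detector has \emph{degree $D\geq1$} if it has the layered form of Section~\ref{sec:data}, except for the following change. Once the states in all earlier layers are fixed, each pre-activation and each output is a polynomial of degree at most $D$ in $\vv a$. These polynomials do not depend on $\sigma$. Appendix~\ref{app:deg} proves that degree can replace depth only at a limited rate.

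\begin{theorem}\label{thm:deg}
A detector of degree $D$ with $l$ hidden layers and width $w$ has an error floor unless
\begin{align}\label{deg}
D(l+2)\log(12wD)\geq d_t\log q.
\end{align}
\end{theorem}

\begin{remark}
An iteration of DetNet~\cite{samuel} combines the previous estimate, its product with $\vv H^T\vv H$, and $\vv H^T\vv x$, and then applies a ReLU layer and affine maps. After $T$ iterations, $l=T$ and $D\leq2T$. If the width is polynomial in $d_t$, avoiding a floor therefore requires $T=\Omega(\sqrt{d_t/\log d_t})$, however many receive antennas there are. The theorem does not cover matrix inversion or exponential denoisers, which OAMP-Net uses.
\end{remark}

\begin{remark}
By Cramer's rule, ZF agrees almost surely with a detector having $l=0$, $w=Nq$ and $D=4d_t$. For fixed $q$ and $d_r\geq d_t$, condition~\eqref{deg} is thus tight at $l=0$ up to a logarithmic factor.
\end{remark}

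Multiplication also removes the obstruction of Theorem~\ref{thm:gap}, because the candidates in $\mathcal L$ can be compared in the exact metric. The following consequence is proved in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:fixed}
There is a detector that does not know the SNR, uses at most $\mathrm{poly}(d_r,d_t,q)$ real arithmetic operations and comparisons on every input, and satisfies $P_e\leq\Pm+P_{\mathcal L}$ for all $\sigma>0$. Hence, for each system, $P_e/\Pm=1+O(\mathrm{SNR}^{-d_r})$.
\end{corollary}

This replaces the $q^{\Theta(\sqrt{d_t})}$ candidates of~\cite{fsd} by polynomially many operations. For a fixed constellation, it also removes the dependence on the SNR from the operation count of~\cite{je}. The gap observed for model-driven detectors in~\cite{hu} is thus not forced, at high SNR, by fixed polynomial complexity.

\section{Conclusions}\label{sec:con}
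We have related the architecture of a DL detector to its error curve. ReLU detectors have an error floor when depth times log-width is below $d_t\log q$, and no training removes it. Beyond this threshold, polynomial size suffices for full diversity and an arbitrarily small loss relative to the MAP detector. With exact multiplication, the loss vanishes asymptotically.

The results describe what networks can represent. Our polynomials have high degree, and we do not show that gradient training finds the weights. For square systems, the guarantee in~\eqref{snr} starts at a number of decibels linear in $d_t$; below that, Theorem~\ref{thm:main} provides the comparison with a given digital detector. The least depth that removes the floor at polynomial size remains open between $\Omega(d_t/\log d_t)$ and a polynomial.

\appendices
\section{Proof for Lemma~\ref{lem:cell} and Theorem~\ref{thm:floor}}\label{app:floor}
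Once the earlier states are fixed, the pre-activations of a layer are affine in the input. A cell is therefore an intersection of open and closed half-spaces, and is convex. On an interval of a line where the earlier states are constant, each state in layer $i$ changes at most once. That layer splits the interval into at most $d_i+1$ parts. On each final part, the winner in a group of $g$ outputs changes at most $g-1$ times, which gives at most $d_{l+1}$ further parts. So a line has at most $K$ parts and $K-1$ change points. Each change point lies in $[t,t+\delta]$ with probability at most $\delta$. This proves the lemma.

For the theorem, note that $k\leq d_t$, $k\leq K$ and $K<q^k\leq qK$. Let the columns of $\vv G\in\mathbb R^{M\times k}$ be the real forms of the first $k$ columns of $\bar{\vv H}$. Let $\bxi\in\mathbb S^k$ hold the real parts of the first $k$ symbols. Condition on the noise, the other columns and all other entries of $\vv s$. The input $\vv a(\vv G,\bxi)$ is affine in $\vv G$ for fixed $\bxi$, and
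\begin{align}\label{xG}
\vv x=\vv G\bxi+\vv x_0(\vv G),
\end{align}
where $\vv x_0$ does not depend on $\bxi$. It suffices to prove~\eqref{floor} conditionally.

\emph{Errors on channels of rank one.} Let $(\vv u,\vv h)$ be uniform on $[0,1]^M\times[0,1]^k$. For $\vv G=\vv u\vv h^T$, the $q^k$ inputs $\vv a(\vv G,\bxi)$ lie on one line by~\eqref{xG}. They receive at most $K<q^k$ different decisions, so at least one decision is wrong. We can therefore fix a $\bxi$ for which the decision at $\vv a(\vv u\vv h^T,\bxi)$ is wrong with probability at least $q^{-k}$.

\emph{A configuration inside one cell.} Put $\delta=1/(4MkKq^k)\leq1/16$ and
\begin{align}
\vv G_{ij}=(\vv u+\delta\vv e_i)(\vv h+\delta\vv e_j)^T,\qquad0\leq i\leq M,\quad0\leq j\leq k.
\end{align}
Consider the pairs $(\vv G_{00},\vv G_{i0})$ with $i\geq1$, and the pairs $(\vv G_{i0},\vv G_{ij})$ with $i\geq0$ and $j\geq1$. There are at most $3Mk$ of them. Each pair arises by shifting one uniform variable by $\delta$, and the input is affine in that variable when the others are fixed. By Lemma~\ref{lem:cell}, the probability that some pair is split between cells is at most $3MkK\delta<q^{-k}$. Hence, for some $(\vv u,\vv h)$, all the inputs $\vv a(\vv G_{ij},\bxi)$ lie in one cell whose decision is wrong. By convexity, the decision is wrong for every $\vv G$ in the convex hull $\mathcal C$ of the $\vv G_{ij}$.

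\emph{Volume of the hull.} For $i,j\geq1$,
\begin{align}
\frac{\vv G_{ij}+\vv G_{00}}2-\frac{\vv G_{i0}+\vv G_{0j}}2=\frac{\delta^2}2\vv e_i\vv e_j^T.
\end{align}
So $\mathcal C$ contains a segment of length $\delta^2/2$ parallel to each of the $Mk$ coordinate axes. Averaging one point from each segment shows that $\mathcal C$ contains a cube of side $\delta^2/(2Mk)$. All entries of matrices in $\mathcal C$ lie in $[0,(17/16)^2]$, where the $\mathcal N(0,1/2)$ density exceeds $1/8$. The conditional error probability is thus at least
\begin{align}
q^{-k}\Big(\frac{\delta^2}{16Mk}\Big)^{Mk}\geq(256M^3q^3K^7)^{-Mk}\geq(2d_rqK)^{-14d_rk}.
\end{align}

\section{Proof for Theorem~\ref{thm:tight}}\label{app:tight}
Let $L=\log(d_rq)$, $b=\lfloor c_1\log K_0\rfloor$ and $k=\lfloor c_1\log K_0/L^3\rfloor$. We first choose the absolute constant $c_1$ small and then choose $C$ large. In this way $1\leq k<d_t$, $b\leq d_rq$, and $b/L$ exceeds any required constant. Let $0<\theta\leq2^{-b-2}$. The network has three stages and follows the partial enumeration of~\cite{fsd}.

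The first stage rounds each input to a multiple of $2^{-b}$. On $[-2^b,2^b]$, the binary digits of the result are step functions with $O(4^b)$ common jump points. One layer of $O(d_04^b)$ neurons computes them exactly, except within distance $\theta$ of a jump point.

The second stage has one branch for each set of $k$ antennas and each choice of their symbols. There are at most $(d_tq^2)^k$ branches. Using the rounded data, a branch subtracts these symbols, applies ZF to the other antennas, and outputs a candidate $\vv s'$. The candidate is arbitrary if the system is singular. Integer determinants have Boolean circuits of polynomial size and depth $O(\log^2n)$ on $n$ input bits~\cite{cook}. By Cramer's rule, each branch is a circuit of size $2^{O(L)}$ and depth $O(L^2)$. Its gates are realized by $\min$, $\max$ and $\beta\mapsto1-\beta$.

The third stage uses the unrounded input, which is carried through the layers. For a bit $\beta$ and $|y|\leq2^b$, we have $\beta y=\max\{-2^b\beta,\min\{2^b\beta,y\}\}$. So $\|\vv x-\vv H\vv s'\|_1$ is computed exactly in constant depth. The output for coordinate $i$ and symbol $v$ is
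\begin{align}\label{score}
\sum_{\text{branches}}\max\big\{0,\ \theta\,\mathbf 1\{s'_i=v\}-\|\vv x-\vv H\vv s'\|_1\big\}.
\end{align}
Altogether $\log K=O(b+kL^3)\leq\log K_0$.

Put $\eta=2^{-b/2}$. Call a set of columns of $\bar{\vv H}$ \emph{weak} if one of them is within distance $\eta$ of the complex span of the others. Suppose that every set of $d_t-k$ columns is weak. Then so is every larger set, and we can successively delete $k+1$ columns, each within distance $\eta$ of the span of those that remain. Fix the sequence of deleted indices and reveal these columns in reverse order. Each step has conditional probability at most $\eta^{2(d_r-d_t+1)}\leq\eta^{d_r}$. This event therefore has probability at most $(d_t\eta^{d_r})^{k+1}$.

Otherwise, some set of $d_t-k$ columns has a pseudoinverse with rows of norm at most $1/\eta$. Its least singular value is at least $\eta/\sqrt{d_t}$ before rounding and at least $\eta/(2\sqrt{d_t})$ after rounding. If $\|\vv n\|_1<\theta$, the residual of $\vv s$ on the rounded data has norm at most $3d_r^2q2^{-b}$. The branch that guesses the other $k$ symbols correctly then has ZF error below one and outputs $\vv s$. If also $\|\vv H(\vv s-\vv s')\|_1\geq2\theta$ for all $\vv s'\neq\vv s$, only the correct symbols have positive outputs in~\eqref{score}.

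For $\sigma\leq1$, the Gaussian tail bound shows that some input leaves $[-2^b,2^b]$ with probability at most $2d_0\exp(-4^b/(2d_tq^2+2))\leq2^{-bd_rk}$. For small enough $\theta$, the exceptional events involving $\theta$ have total probability at most $2^{-bd_rk}$ in the limit $\sigma\to0$. Thus
\begin{align}
\limsup_{\sigma\to0}P_e\leq(d_t2^{-bd_r/2})^{k+1}+2\cdot2^{-bd_rk}\leq2^{-bd_rk/4}.
\end{align}
Substituting $b$ and $k$ gives the claim.

\section{Proof for Lemma~\ref{lem:round}}\label{app:round}
We use \cite[Proposition~1.39]{lll}. Given $\vv y\in\mathbb Q^d$ and a rational $0<\eta<1$, a deterministic polynomial-time algorithm finds $\vv u\in\mathbb Z^d$ and an integer $1\leq p\leq2^{d(d+1)/4}\eta^{-d}$ with $\|p\vv y-\vv u\|_\infty\leq\eta$.

\emph{Step 1: Frank--Tardos rounding with dithers.} Let $Q=2^{d^2}(4B)^d$ and $A=4BQ$. Let $J$ be the least power of two with $J\geq4d^2$. For $\vv r\in\{0,1/J,\ldots,1-1/J\}^d$, define the procedure $\mathcal P_B(\vv z;\vv r)$ as follows. Start from $\vv z_1=\vv z$. For $j=1,\ldots,d$, put $t_j=\|\vv z_j\|_\infty$ and
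\begin{align}\label{quant}
\vv k_j=\lfloor A\vv z_j/t_j+r_j\vv 1\rfloor.
\end{align}
Apply the cited algorithm to $\vv k_j/A$ with $\eta=1/(4B)$ to get $p_j\leq Q$ and $\vv u_j$. If $t_j=0$, take $p_j=1$ and $\vv u_j=\vv 0$ instead. Set
\begin{align}\label{update}
\vv z_{j+1}=p_j\vv z_j-t_j\vv u_j.
\end{align}
The output is $\sum_jA^{d-j}\vv u_j$. We define $\hat{\vv z}=\mathcal P_B(\vv z;\vv 0)$.

By construction, $\|\vv z_{j+1}\|_\infty\leq t_j(Q/A+1/(4B))=t_j/(2B)$, and so $\|\vv u_j\|_\infty\leq Q$. If an entry of $\vv z_j$ is $0$ or $\pm t_j$, the same entry of $\vv z_{j+1}$ is an integer multiple of $t_j$ and hence is zero. The support shrinks in every round until it is empty, so $\vv z_{d+1}=\vv 0$.

For an integer vector $\vv v$ with $\|\vv v\|_1\leq B$, we have $p_j\vv v^T\vv z_j=t_j\vv v^T\vv u_j+\vv v^T\vv z_{j+1}$ and $|\vv v^T\vv z_{j+1}|\leq t_j/2$. Hence $\vv v^T\vv z$ has the sign of the first nonzero $\vv v^T\vv u_j$, and vanishes if there is none. Since $|\vv v^T\vv u_j|\leq A/4$, the same holds for the output. The output is therefore $B$-equivalent to $\vv z$, and its entries have magnitude at most $A^d$. The floors can be found by binary search, so part 1 follows. It also follows that there are at most $(2A^d+1)^d=2^{\mathrm{poly}(d,\log B)}$ classes of $B$-equivalence.

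\emph{Step 2: Equivalent inputs give the same run.} Let $B^+=2JA(2Q)^d$. We claim that, for fixed $\vv r$, two $B^+$-equivalent inputs give the same $\lfloor JA\vv z_j/t_j\rfloor$, and hence the same $\vv k_j,p_j,\vv u_j$, in every round.

Suppose that the runs agree before round $j$. By~\eqref{update} and induction, the entries of $\vv z_j$ are given in both runs by the same integer linear forms of $\ell_1$-norm at most $(2Q)^{j-1}$. The signs of the entries, and of their pairwise sums and differences, agree. So $t_j$ is given by the same form in both runs, and it vanishes in both or in neither. The floor is determined by the signs of $JAz_{j,i}-\kappa t_j$ for integers $|\kappa|\leq JA$. These forms have norm at most $B^+$, which proves the claim.

\emph{Step 3: Simulating a clean run.} Let $\vv z$ be generic. By induction on~\eqref{update}, $\vv z_j$ has exactly $d-j+1$ nonzero entries, and they are independent over $\mathbb Q$. Thus $t_1\geq\cdots\geq t_d>0$. Call $\vv r$ \emph{clean} for $\vv z$ if no argument of a floor in~\eqref{quant} has fractional part in $[1-1/J,1)$. Given the earlier dithers, each entry excludes one value of $r_j$. A uniform $\vv r$ is therefore clean with probability at least $1-d^2/J\geq3/4$. By Step~2, cleanness depends only on $\vv r$ and the $B^+$-class of $\vv z$.

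Represent a bit $\beta$ \emph{at scale $t$} by the number $\beta t$. At a common scale, AND, OR and NOT are $\min$, $\max$ and subtraction from $t$. For $|y|\leq t$ and $0\leq t'\leq t$, we have
\begin{align}\label{gate}
\beta y=\max\{-\beta t,\min\{\beta t,y\}\},\qquad\beta t'=\min\{\beta t,t'\}.
\end{align}
In round $j$, compute $t=t_j$ and, for each $i$, the number $y=Az_{j,i}+(A+r_j)t$. On a clean run, $y=(\kappa+\phi)t$ with $\kappa=k_{j,i}+A\in[0,2A]$ and $0\leq\phi<1-1/J$. For $m=\log(2A),\ldots,0$, compute
\begin{align}
y_m=\min\{t,\max\{0,J(y-2^mt)+t\}\},\qquad y\leftarrow y-2^my_m.
\end{align}
Then $y_m=t$ if the current integer part of $y/t$ is at least $2^m$, and $y_m=0$ otherwise. So the $y_m$ are the binary digits of $\kappa$ at scale $t$.

A Boolean circuit of polynomial size now gives the digits of $p_j$ and $\vv u_j+Q\vv 1$ at scale $t$. The vector $t\vv u_j$ is linear in these scaled digits and $t$. The vector $p_j\vv z_j$ is obtained digit by digit from~\eqref{gate}. This computes~\eqref{update} exactly. For $j<d$, we move all stored bits to scale $t_{j+1}$ by~\eqref{gate}. At the end, the digits of the output are available at scale $t_d>0$.

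\emph{Step 4: Removing the dithers.} Put $B_1=B^+$ and $B_2=B_1^+$. For a given $\vv r$, use Step~3 to simulate $\vv z'=\mathcal P_{B_1}(\vv z;\vv r)$. Then apply Boolean circuits for $\mathcal P_B(\vv z';\vv 0)$ and for $\Phi$. The first circuit has polynomial size because $\vv z'$ is an integer vector of polynomial bit length. By Steps~1 and~2, $\mathcal P_B(\vv z';\vv 0)=\hat{\vv z}$. Every clean run therefore outputs a positive multiple of $\Phi(\hat{\vv z})$.

We finish with Adleman's counting argument~\cite{adleman}. Draw an odd number $T$ of independent dithers. For a fixed $B_2$-class containing a generic vector, Hoeffding's inequality shows that a majority is clean except with probability $e^{-T/8}$. There are $2^{\mathrm{poly}(d,\log B)}$ classes. So, for some $T=\mathrm{poly}(d,\log B)$, one choice of dithers has a clean majority at every generic $\vv z$.

Run these $T$ copies in parallel and take the median of each output with a sorting network. The median is positive if a majority of the values are positive, and zero if a majority are zero. The construction uses polynomially many linear operations, minima and maxima. It becomes a layered ReLU network of polynomial size through $\max\{y,y'\}=y'+\max\{0,y-y'\}$ and $y=\max\{0,y\}-\max\{0,-y\}$.

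\section{Proof for Lemma~\ref{lem:list}}\label{app:list}
Let $\hat{\vv H}$ and $\hat{\vv x}$ be formed from $\hat{\vv z}$ as $\vv H$ and $\vv x$ are formed from $\vv z$.

\emph{Comparison of norms.} Let $\vv C_1,\vv C_2$ be integer matrices with $M$ rows, each row of $\ell_1$-norm at most $NqR$. We claim that
\begin{align}\label{transfer}
\|\vv C_1\hat{\vv z}\|\leq\|\vv C_2\hat{\vv z}\|\quad\Longrightarrow\quad\|\vv C_1\vv z\|\leq(1+\gamma)\|\vv C_2\vv z\|.
\end{align}
We may assume $\|\vv C_1\vv z\|>\|\vv C_2\vv z\|$. Let $\vv y=(\vv C_1\vv z,\vv C_2\vv z)$, define $\hat{\vv y}$ likewise, and put $\Gamma=\lceil4M/\gamma\rceil$. By equivalence, $\hat{\vv y}\neq\vv 0$, and the same index and sign give $\|\vv y\|_\infty$ and $\|\hat{\vv y}\|_\infty$. The signs of $\Gamma y_i-\kappa\|\vv y\|_\infty$ for integers $|\kappa|\leq\Gamma$ are also preserved. So $\vv y/\|\vv y\|_\infty$ and $\hat{\vv y}/\|\hat{\vv y}\|_\infty$ differ by at most $1/\Gamma$ in each entry. Since $\|\vv y\|_\infty\leq\|\vv C_1\vv z\|$,
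\begin{align}
\|\vv C_1\vv z\|\leq\|\vv C_2\vv z\|+\frac{2\sqrt M}{\Gamma}\|\vv y\|_\infty\leq\|\vv C_2\vv z\|+\frac\gamma2\|\vv C_1\vv z\|.
\end{align}
This gives~\eqref{transfer}. Choosing $\hat{\vv s}$ to minimize $\|\hat{\vv x}-\hat{\vv H}\vv s'\|$ over $\mathcal L'$ gives~\eqref{select}.

\emph{The list.} Start with one fixed vector of $\mathbb S^N$. For each $\tau\in\{1,2,4,\ldots\}$ up to $\|\hat{\vv x}\|_1+q\sum_{i,j}|\hat H_{ij}|$, compute an LLL-reduced basis $\vv b_i=(\hat{\vv H}\vv v_i,\tau\vv v_i)$ of the lattice $\{(\hat{\vv H}\vv v,\tau\vv v):\vv v\in\mathbb Z^N\}$. This takes polynomial time, and the Gram--Schmidt vectors satisfy~\cite[Propositions~1.6 and~1.26]{lll}
\begin{align}\label{gs}
\|\vv b_i\|\leq2^{(j-1)/2}\|\vv b_j^*\|,\qquad i\leq j.
\end{align}
Run Babai's nearest-plane algorithm~\cite{babai} on $(\hat{\vv x},\vv 0)$ for the indices $N,\ldots,3$ only, obtaining integers $c_N,\ldots,c_3$. Add to $\mathcal L$ all points of $\mathbb S^N$ in the plane $\sum_{i\geq3}c_i\vv v_i+\mathrm{span}(\vv v_1,\vv v_2)$. There are at most $q^2$ of them. They are found by enumerating two coordinates on which $[\vv v_1,\vv v_2]$ is nonsingular. If $N=2$, the list is all of $\mathbb S^2$, so assume $N\geq4$.

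Almost surely $\vv n\neq\vv 0$. By equivalence, $\hat{\vv n}=\hat{\vv x}-\hat{\vv H}\vv s$ is then a nonzero integer vector, and one of our values of $\tau$ satisfies $\tau\leq\|\hat{\vv n}\|<2\tau$. The lattice point of $\vv s$ is within distance $\tau(2+q\sqrt N)\leq2qN\tau$ of the target. If $\|\vv b_j^*\|>4qN\tau$ for all $j\geq3$, each nearest-plane step returns the coefficient of $\vv s$, and $\vv s\in\mathcal L$. Otherwise~\eqref{gs} gives $\|\vv b_i\|\leq R\tau$ for $i=1,2,3$. Then $\|\hat{\vv H}\vv v_i\|\leq\|R\hat{\vv n}\|$, and~\eqref{transfer} yields
\begin{align}\label{short}
\|\vv v_i\|\leq R,\qquad\|\vv H\vv v_i\|\leq2R\|\vv n\|,\qquad i=1,2,3.
\end{align}

\emph{Probability of a miss.} A complex line has real dimension two. So two of these three vectors, viewed as vectors of Gaussian integers, are independent over $\mathbb C$. Fix such a pair $\bar{\vv v},\bar{\vv v}'$. Its Gram determinant is a positive integer, so the density of $(\bar{\vv H}\bar{\vv v},\bar{\vv H}\bar{\vv v}')$ is at most $\pi^{-M}$. A ball of radius $\rho$ in $\mathbb C^{d_r}$ has volume $\pi^{d_r}\rho^M/d_r!$. This pair satisfies~\eqref{short} with probability at most
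\begin{align}
\frac{(2R)^{2M}\,\mathbb E\|\vv n\|^{2M}}{(d_r!)^2}=(2R\sigma)^{2M}\frac{(3d_r-1)!}{(d_r-1)!\,(d_r!)^2}\leq(2R\sigma)^{2M}27^{d_r}\leq(5R\sigma)^{2M}.
\end{align}
There are at most $(3R)^{4d_t}$ pairs, which gives~\eqref{miss}.

\section{Proof for Theorem~\ref{thm:main} and Corollaries~\ref{cor:main} and~\ref{cor:fixed}}\label{app:main}
Put $\gamma=\varepsilon/(8Mq^N3^{d_r})$. Let $B$ be the least power of two that satisfies the condition of Lemma~\ref{lem:list} and $B\geq2\cdot4^b$. The input of $\Psi$ is determined by the signs of $2^ba_i-\kappa$ for integers $|\kappa|\leq4^b$. Since $\vv z=(\vv a,1)$, it can be computed from $\hat{\vv z}$. Let $\mathcal L'$ consist of $\mathcal L$ and the output of $\Psi$, and select $\hat{\vv s}$ as in~\eqref{select}.

A Boolean circuit $\Phi$ of the required polynomial size maps $\hat{\vv z}$ to the bits $\mathbf 1\{\hat s_i=v\}$. For every $\sigma>0$, the input $\vv a$ has a density, so $\vv z$ is almost surely generic. Lemma~\ref{lem:round} therefore gives one ReLU detector, with $N$ groups of $q$ outputs, that returns $\hat{\vv s}$ almost surely.

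Let $\vv s^\sharp$ minimize $\|\vv x-\vv H\vv s'\|$ over $\mathcal L'$. If $\vv s\in\mathcal L$ and the MAP decision is correct, then $\vv s^\sharp=\vv s$, apart from ties of probability zero. Also, the posterior probability of $\vv s^\sharp$ is at least that of the output of $\Psi$. Hence
\begin{align}\label{sharp}
\mathbf P(\vv s^\sharp\neq\vv s)\leq\min\{\Pm+P_{\mathcal L},P_\Psi\}.
\end{align}
It remains to show that replacing $\vv s^\sharp$ by $\hat{\vv s}$ costs at most $\varepsilon\Pm$.

Let $\sigma\leq1$. If $\vv s^\sharp=\vv s\neq\hat{\vv s}$, then some $\vv s'\neq\vv s$ satisfies
$\|\vv n\|\leq\|\vv n+\vv H(\vv s-\vv s')\|\leq(1+\gamma)\|\vv n\|$.
Given $\vv s$ and $\vv n$, the density of $\vv H(\vv s-\vv s')$ is at most $(4\pi)^{-d_r}$. Multiplying by the volume of the shell and summing over $\vv s'$ bounds the cost by
\begin{align}
q^N\big((1+\gamma)^M-1\big)\frac{\mathbb E\|\vv n\|^M}{4^{d_r}d_r!}\leq2M\gamma q^N\sigma^M\leq\varepsilon\Pm.
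\end{align}
Here we used $\mathbb E\|\vv n\|^M=\sigma^M(2d_r-1)!/(d_r-1)!$ and~\eqref{map}.

Let $\sigma>1$. The posterior $p(\vv s'|\vv a)$ is proportional to $\exp(-\|\vv x-\vv H\vv s'\|^2/\sigma^2)$. By~\eqref{select} and~\eqref{map}, the cost is
\begin{align}
\mathbb E\{p(\vv s^\sharp|\vv a)-p(\hat{\vv s}|\vv a)\}\leq\frac{3\gamma}{\sigma^2}\mathbb E\{p(\vv s^\sharp|\vv a)\|\vv x-\vv H\vv s^\sharp\|^2\}\leq\frac{3\gamma}{\sigma^2}\mathbb E\|\vv n\|^2=3\gamma d_r\leq\varepsilon\Pm.
\end{align}
This proves Theorem~\ref{thm:main}.

For $\sigma\leq1$, \eqref{map} and~\eqref{miss} give
\begin{align}\label{ratio}
P_{\mathcal L}/\Pm\leq4(3R)^{4d_t}(1875R^4\sigma^2)^{d_r}.
\end{align}
Since $\log R=O(d_t+\log q)$, this is at most $\varepsilon/2$ under~\eqref{snr}. Theorem~\ref{thm:main}, with $\varepsilon/2$ and a constant $\Psi$, gives Corollary~\ref{cor:main}.

For Corollary~\ref{cor:fixed}, take $\gamma=1$ and compute $\hat{\vv z}$ by part 1 of Lemma~\ref{lem:round}. Compute $\mathcal L$ and return its member with the least exact squared residual. The argument for~\eqref{sharp} and the bound~\eqref{ratio} give both claims.

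\section{Proof for Theorem~\ref{thm:gap}}\label{app:gap}
Here $c$ denotes positive constants that depend only on $d_r,d_t,q$. With $f(\vv s')=(\pi\sigma^2)^{-d_r}\exp(-\|\vv x-\vv H\vv s'\|^2/\sigma^2)$, we have
\begin{align}\label{excess}
P_e-\Pm=q^{-N}\,\mathbb E_{\vv H}\int\big[\max_{\vv s'}f(\vv s')-f(\hat{\vv s})\big]d\vv x.
\end{align}
With probability at least $c$, the noiseless received constellation of antennas $2,\ldots,d_t$ has minimum distance at least one. This condition is empty if $d_t=1$. Fix such columns, fix symbols for these antennas, and let $\vv x_0$ be their contribution. Write the first column of $\vv H$ as $\sigma\vv g$, and write $\vv x=\vv x_0+\sigma\vv y$, where $\vv g,\vv y\in[-M-5,M+5]^M$. Put $F=\vv g^T\vv y$, and call $(\vv g,\vv y)$ \emph{bad} if $\hat s_1F<0$.

For small $\sigma$, the integrand in~\eqref{excess} is at least $c\sigma^{-M}|F|$ at every bad point. If $\hat{\vv s}$ has the fixed symbols on antennas $2,\ldots,d_t$, this holds because $f(\hat{\vv s})\geq c\sigma^{-M}$ and changing the sign of $\hat s_1$ multiplies $f$ by at least $e^{4|F|}$. Otherwise it holds because $\|\vv x-\vv H\hat{\vv s}\|\geq1/2$, while $\max f\geq c\sigma^{-M}$ and $F$ is bounded.

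The change of variables has Jacobian $\sigma^{2M}$, and the density of the first column is at least $c$ on this region. In view of~\eqref{map}, it suffices to prove
\begin{align}\label{bad}
\int_{\mathrm{bad}}|F|\,d\vv g\,d\vv y\geq cK^{-4}.
\end{align}
Fix $g_1\in[1,2]$, and fix $g_i,y_i\in[0,1]$ for $i\geq3$. Use $\alpha=g_2$, $\beta=y_2$ and $F$ as the remaining coordinates, so that $y_1=(F-\alpha\beta-\sum_{i\geq3}g_iy_i)/g_1$. The Jacobian lies in $[1/2,1]$, and the input is affine in $\alpha$ and in $\beta$ separately.

Let $\delta=1/(4K)$ and $F\in[\delta^2/16,3\delta^2/16]$. By Lemma~\ref{lem:cell}, for at least half of all $(\alpha,\beta)\in[0,1]^2$, the inputs with coordinates $(\alpha,\beta,F)$, $(\alpha+\delta,\beta,F)$ and $(\alpha+\delta,\beta+\delta,F)$ lie in one cell. That cell contains the midpoint of the first and third inputs, whose coordinates are
\begin{align}
(\alpha+\delta/2,\ \beta+\delta/2,\ F-\delta^2/4).
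\end{align}
The first input and this midpoint receive the same decision. Their last coordinates have opposite signs and magnitude at least $\delta^2/16$, so one of them is bad. The two points differ by a fixed translation in these coordinates. The bad points with $|F|\geq\delta^2/16$ therefore have measure at least $\delta^2/32$. Integrating over the fixed coordinates gives~\eqref{bad}.

\section{Proof for Theorem~\ref{thm:deg}}\label{app:deg}
We use the following form of Warren's bound~\cite[Lemma~17]{bhlm}. If $p\geq D$ polynomials in $D$ variables have degree at most $D$, the vector recording which of them are positive takes at most $2(2ep)^D$ values.

Restrict the detector to the image of an affine map from $\mathbb R^D$. Fix the earlier states and pad the pre-activations of a layer to $wD$ polynomials. That layer has at most $(12wD)^D$ state patterns. The winners are determined by which of the at most $w^2$ ordered differences of outputs are positive, which gives at most $(12wD)^{2D}$ patterns. So the detector makes at most $(12wD)^{D(l+2)}$ different decisions on this image. Assume that~\eqref{deg} fails, so that this number is less than $q^{d_t}$.

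Fix the imaginary parts of the symbols. Define $\vv G$ and $\bxi$ as in Appendix~\ref{app:floor} with $k=d_t$, and write $\vv n=\sigma\vv y$. Consider all pre-activations and all differences of outputs, for all state patterns and all $\bxi$. They form a finite family of polynomials in $(\vv G,\vv y,\sigma)$, each of degree at most $D$ in $\vv G$. For each member that is not identically zero, let $P(\vv G,\vv y)$ be the coefficient of the lowest power of $\sigma$ that occurs.

We claim that $P(\vv U\vv V,\vv y)$ is a nonzero polynomial in $\vv U\in\mathbb R^{M\times D}$, $\vv V\in\mathbb R^{D\times d_t}$ and $\vv y$. Take a monomial of $P$. It involves at most $D$ entries of $\vv G$, and setting all other entries to zero leaves a nonzero polynomial. So $P$ is nonzero at some point where $\vv G$ has at most $D$ nonzero entries. Such a matrix factors as $\vv U\vv V$, which proves the claim.

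A finite product of nonzero polynomials is nonzero. Hence there are $\vv G_0=\vv U\vv V$ and $\vv y_0$ at which none of the coefficients $P$ vanishes. By continuity, there are a neighborhood $\mathcal O$ of $(\vv G_0,\vv y_0)$ and a $\sigma_1>0$ such that every member of the family has constant sign on $\mathcal O\times(0,\sigma_1)$. On this set the decision depends only on $\bxi$.

At $(\vv G_0,\vv y_0)$ and a fixed $\sigma<\sigma_1$, the input is an affine function of $\vv V\bxi\in\mathbb R^D$ by~\eqref{xG}. The $q^{d_t}$ values of $\bxi$ thus receive fewer than $q^{d_t}$ decisions, and one of them is detected wrongly. It is then detected wrongly throughout $\mathcal O\times(0,\sigma_1)$. For all $0<\sigma<\sigma_1$,
\begin{align}
P_e\geq q^{-N}\,\mathbf P\big((\vv G,\vv y)\in\mathcal O\big)>0,
\end{align}
and the right side does not depend on $\sigma$.

\end{document}
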